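# Recurrent Graph Neural Networks and Computation in Place

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recurrent circuit graph neural networks keep one real number at each node. They can simulate recurrent arithmetic circuits on a graph built for that purpose. We ask on which graphs they can do so when the graph is given, and show that these are exactly the complete graphs. The weaker task of evaluating every symmetric polynomial at some node is solvable exactly when the graph has a dominating vertex. Both lower bounds are unconditional and hold on almost all inputs. They allow unlimited inner and outer recurrence, arbitrary halting functions, sign gates and the usual activation functions. A second real number per node removes the obstruction: on connected graphs, such networks compute every function that is invariant under colour refinement and computable by recurrent circuits with sign gates and integer constants. For inputs in $\mathbb R^a$ and outputs in $\mathbb R^b$, the least sufficient number of reals per node is exactly $a+b$, on every connected graph whose degrees are at most a small constant fraction of its order.

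## 1 Introduction

Graph neural networks (GNNs) update a feature at every node of a graph from the features of its neighbours. Barlag et al. (2024) studied them as exact computing devices over the reals, letting arithmetic circuits perform the updates. They later added recurrence, both inside a layer and across layers, and matched the resulting *recurrent C-GNNs* with *recurrent arithmetic circuits* (Barlag et al. 2026).

The two directions of this correspondence differ. A circuit simulates a network on whatever graph the network receives. A network simulates a circuit on a graph constructed from that circuit, with an additional node for every gate or for every output. Because nodes can be added, it does not matter there that a feature is a single real number.

On a given graph it may matter a great deal. With $n$ nodes and $n$ real inputs, the memory is full before the first layer runs, and every message overwrites something. Yet the network has unlimited time, and it can hide any amount of discrete information in the integer parts of its features. This leads to our question:

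> On which graphs can a recurrent C-GNN simulate arithmetic circuits in place, without a graph encoding? Where it cannot, how many reals per node does it need?

**Our contributions.** Call the number of reals per node the *width*. For width one we classify the graphs completely. There is an explicit equivariant polynomial map that no network computes if even one edge is missing. There is also a symmetric polynomial whose value cannot be delivered at any node unless some vertex is adjacent to all others. For maximum degree at most $n^{1-\varepsilon}$, this polynomial can be chosen to have non-recurrent circuits of constant depth and polynomial size.

Width two suffices on all connected graphs. More generally, width $a+b$ suffices for inputs in $\mathbb R^a$ and outputs in $\mathbb R^b$, and it is necessary even when the degrees are linear in $n$.

The difficulty is that a network with unboundedly many layers has unboundedly many parameters, so these cannot simply be counted. We give the target function a degenerate critical point and continue one run of the network analytically to that point. Layers that are invertible there only change coordinates. This lets us isolate one layer that must account for the singularity, and we show that a local layer cannot do so.

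**Comparison to previous work.** Recurrent GNNs reach the limit set by colour refinement when their updates are unrestricted (Pflueger, Tena Cucala and Kostylev 2024). Rosenbluth and Grohe (2025) reach it for computable functions with ReLU networks, for bit-string labels and with the order of the graph supplied. For distinguishing discretely labelled graphs, width one is enough (Bravo, Kozachinskiy and Rojas 2024). Our simulation handles real labels exactly, is not told the order, and has optimal width. It borrows the reconstruction of a graph from its colours from Rosenbluth and Grohe, symbolic simulation from Michaux (1989), and the register programs of Ben-Or and Cleve (1992).

The lower bounds of Loukas (2020) concern the product of depth and width, so they do not restrict networks of unlimited depth. Those of Hanin and Sellke (2017) allow any depth but concern feedforward ReLU networks. Over a finite alphabet, every map can be computed in place by unrestricted assignments (Burckel, Gioan and Thomé 2014), and the lower bounds of Cook et al. (2025) for evaluating $\mathrm{NC}^0$ functions in place rest on cryptographic assumptions. We know of no earlier work that determines the graphs on which exact computation in place is possible. Counting Taylor coefficients goes back to Hilbert's thirteenth problem (Hilbert 1902). Examining the Hessian at a well-chosen point is familiar from Mignon and Ressayre (2004).

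**Organisation.** Sections 2 and 3 recall the circuits and the networks. Section 4 begins with an overview and then presents the simulation and the lower bounds, with proof sketches. Full proofs are in the appendix.

## 2 Recurrent Arithmetic Circuits

Graphs are simple and undirected, with vertex set $[n]=\{1,\dots,n\}$ and maximum degree $\Delta$. A vertex is *dominating* if it is adjacent to all other vertices. We put $\mathrm{sign}(r)=1$ for $r>0$ and $\mathrm{sign}(r)=0$ otherwise.

An arithmetic circuit has input gates, real constants, and gates for addition and multiplication of unbounded fan-in. It may be extended by sign gates and by unary activation gates. The class $\mathrm{FAC}^0_{\mathbb R}$ consists of the functions computed by non-uniform circuit families of polynomial size and constant depth without these extensions.

**Definition 1** (Barlag et al. 2026)**.** A *recurrent arithmetic circuit* consists of an underlying circuit and a halting function. The inputs of the underlying circuit are *memory gates*, initialised with the input and with constants. After each evaluation, the halting function is applied to the iteration number and to the values of designated gates. If it returns $1$, the output gates give the result. Otherwise every memory gate takes the value of a designated predecessor and the evaluation is repeated.

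Our lower bounds use only one property of these circuits.

**Definition 2.** A partial function from $\mathbb R^k$ to $\mathbb R^l$ is *piecewise analytic* if there are countably many real-analytic maps $\mathbb R^k\to\mathbb R^l$, its *pieces*, such that at each point of its domain it agrees with one of them.

The pieces must be defined everywhere, but nothing is assumed about which piece is used where. Examples are sign, floor, ReLU, ELU, exp, sigmoid, tanh, softplus, GELU and sine, as well as maximum and softmax. Division and square roots are not piecewise analytic.

**Lemma 1.** *A recurrent circuit with piecewise analytic activations computes a piecewise analytic function, whatever its halting function.*

*Proof.* Fix a number of iterations, and a piece for each gate in each iteration. The output is then an analytic function of the input. There are countably many such choices, and every halting run follows one. ∎

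From now on, **all activation functions are piecewise analytic**.

## 3 Network Model

### 3.1 Recurrent Circuit Graph Neural Networks

**Definition 3.** A *recurrent C-GNN of width $w$*, or *network*, keeps a feature $h_v\in\mathbb R^w$ at each node $v$. Layer $t$ performs simultaneously at all nodes the update
$$h_v\leftarrow\varphi^{(t)}\bigl(h_v,\{\!\{h_u: u\text{ adjacent to }v\}\!\}\bigr).$$
Here $\varphi^{(t)}$ is computed by a family of recurrent circuits followed by a componentwise activation, and the sequence $(\varphi^{(t)})_t$ is periodic. After each layer, a halting function reads $t$ and the multiset of all features.

For $a,b\le w$, an input $x\in(\mathbb R^a)^n$ is presented as $h_v=(x_v,0,\dots,0)$. The output at $v$ consists of the last $b$ coordinates of its final feature.

A network of width one is *scalar*. This is the model of Barlag et al. (2026) with inner and outer recurrence.

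### 3.2 Invariant Functions

A *graph function of type $(a,b)$* assigns a tuple $f(G,x)\in(\mathbb R^b)^n$ to each connected graph $G$ and each $x\in(\mathbb R^a)^n$. It is *circuit computable* if, for each $n$, some recurrent circuit $C_n$ maps the adjacency matrix of $G$ and $x$ to $f(G,x)$. Here both the underlying circuit and the halting function are built from $+$, $\times$, sign and integer constants. We impose no bound on size, depth or running time, and no uniformity.

Colour refinement starts from $\mathrm{col}^0(v)=x_v$. It lets $\mathrm{col}^{t+1}(v)$ be the pair of $\mathrm{col}^t(v)$ and the multiset of the colours $\mathrm{col}^t(u)$ of the neighbours of $v$.

**Definition 4.** A graph function is *invariant* if $f(G,x)_v=f(H,x')_u$ whenever $G$ and $H$ have the same order and $v,u$ have the same colour in every round. A map $(\mathbb R^a)^n\to(\mathbb R^b)^n$ is *equivariant* if it commutes with all permutations of the nodes.

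**Lemma 2.** *Every graph function computed by a network is invariant. Every family of equivariant maps, viewed as a graph function that ignores the edges, is invariant.*

All our hard functions are equivariant polynomial maps or symmetric polynomials, so colour refinement is never the obstacle.

## 4 Recurrent Circuits and Recurrent GNNs on a Given Graph

### 4.1 Overview of Results

Table 1 lists the least sufficient width for each task. The entries equal to $1$ need only one layer. The other upper bounds follow from Theorem 1.

| Task | Connected graph | Least width | Lower bound |
|---|---|---|---|
| All invariant circuit computable functions of type $(1,1)$ | complete | $1$ | |
| | not complete | $2$ | Thm. 2 |
| All symmetric integer polynomials, at some node | with a dominating vertex | $1$ | |
| | without one | $2$ | Thm. 3 |
| All invariant circuit computable functions of type $(a,b)$ | $\Delta+1\le \frac{n}{32(a+b)^2}$ | $a+b$ | Thm. 5 |

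*Table 1: Simulating circuits without a graph encoding.*

A network *misses* a map $f$ on $G$ if the inputs $x$ on which it halts with output $f(x)$ form a Lebesgue null set. A scalar network *misses* a real-valued function $f$ on $G$ if the inputs on which it halts with $f(x)$ among its features form a null set.

### 4.2 Simulating Recurrent Circuits Without a Graph Encoding

**Theorem 1.** *Every invariant, circuit computable graph function of type $(a,b)$ is computed on all connected graphs by a single network of width $a+b$. Its activation is the identity. Its underlying circuits and all its halting circuits have constant depth and polynomial size, with gates $+$, $\times$ and sign.*

*Proof Sketch.* The nodes guess $n$, and the halting function rejects wrong guesses. They determine their colour classes and simulate $C_n$ symbolically. Whenever the sign or the value of a polynomial is needed, they evaluate it jointly in the $b$ output coordinates, by a procedure that restores whatever these held before. ∎

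Some restriction on the constants of $C_n$ is necessary. On paths, the layers of such a network use only finitely many constants, so its outputs on the zero labelling lie in a finitely generated ring.

### 4.3 Lower Bounds for Scalar Networks

A map $\Phi\colon(\mathbb R^w)^n\to(\mathbb R^w)^n$ is *$G$-local* if its block at each node $v$ depends only on the blocks of $v$ and its neighbours. Let $\iota$ denote the padding of inputs by zeros. The first lemma removes recurrence and branching.

**Lemma 3.** *Let $f\colon\mathbb R^{an}\to\mathbb R^m$ be a polynomial map, and let $\pi$ project $\mathbb R^{wn}$ onto $m$ of its coordinates. Suppose that, on a non-null set of inputs $x$, a network halts on $G$ in a state $h$ with $\pi(h)=f(x)$. Then there are analytic $G$-local maps $\Phi_1,\dots,\Phi_T$ such that*
$$f=\pi\circ\Phi_T\circ\dots\circ\Phi_1\circ\iota\qquad\text{on all of }\mathbb R^{an}.\tag{1}$$

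The second lemma places any singularity inside an equivariant map. Let $z\in(\mathbb R^a)^n$ be given by $z_v=(v,0,\dots,0)$. We write $\equiv_D$ for equality of Taylor expansions at $0$ up to and including degree $D$.

**Lemma 4.** *Let $P\colon\mathbb R^{an}\to\mathbb R^{bn}$ be an integer polynomial map and let $D\ge1$. There are an equivariant integer polynomial map $f$ and an integer $c\ge1$ with $f(z+y)\equiv_D cP(y)$. For real-valued $P$, the same holds with a symmetric polynomial $f$. If $a,b,D$ are fixed and $\deg P\le D$, then $f$ has circuits of constant depth and size polynomial in $n$.*

On a complete graph, one scalar layer computes any invariant circuit computable function of type $(1,1)$: each node runs $C_n$ with its own label in first place. By invariance, the order of the other labels is irrelevant. This fails as soon as one edge is absent.

**Theorem 2.** *For every $n\ge2$ there is an explicit equivariant integer polynomial map $\mathbb R^n\to\mathbb R^n$ that every scalar network misses on every non-complete graph of order $n$.*

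*Proof Sketch.* We prescribe a zero of prime multiplicity. Multiplicities multiply under composition, so all layers but one are locally invertible. The target is therefore a single layer up to changes of coordinates. But no such change makes one of its components independent of a variable. ∎

A dominating vertex can evaluate any symmetric polynomial in one layer. Without one, even this is impossible, for instance on a complete graph with a perfect matching removed.

**Theorem 3.** *For every $n\ge3$ there is a symmetric integer polynomial in $n$ variables that every scalar network misses on every graph of order $n$ without a dominating vertex.*

*Proof Sketch.* We prescribe generic Taylor coefficients in degrees $2d$ to $3d$, with none below, and cut the computation at its first singular layer. The earlier layers form a change of coordinates, which matters only up to degree $d+1$. The singular layer has few parameters because it is local. It also makes about half the Taylor coefficients of the remaining computation irrelevant. Too few parameters are left. ∎

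On sparser graphs, the hard polynomial can be taken from the weakest circuit class considered by Barlag et al.

**Theorem 4.** *For every $\varepsilon>0$ there is a family $(f_n)$ of symmetric integer polynomials in $\mathrm{FAC}^0_{\mathbb R}$ such that, for all large $n$, every scalar network misses $f_n$ on every graph of order $n$ with $\Delta\le n^{1-\varepsilon}$.*

*Proof Sketch.* We make the same cut, but count coefficients in a fixed degree as $n$ grows. ∎

### 4.4 Lower Bounds for Wider Networks

When $w>a$, the network has free coordinates. One might expect it to overwrite inputs gradually as outputs become available. This cannot save even one coordinate per node.

**Theorem 5.** *For all $a,b\ge1$ there is a family of equivariant integer polynomial maps $f_n\colon(\mathbb R^a)^n\to(\mathbb R^b)^n$ in $\mathrm{FAC}^0_{\mathbb R}$ with the following property. Every network of width less than $a+b$ misses $f_n$ on every graph of order $n$ with $\Delta+1\le n/(32(a+b)^2)$.*

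*Proof Sketch.* We prescribe a generic quadratic map. By lack of space, there is a layer after which many input directions have been lost to first order, and before which many outputs are not yet present to first order. The corresponding part of the Hessian must come from that layer alone. Locality then bounds its tensor rank, contradicting genericity. ∎

## 5 Conclusion

When the graph cannot be changed, scalar recurrent C-GNNs simulate recurrent circuits only on complete graphs. One further real per node restores the simulation on all connected graphs, for all invariant circuit computable functions.

Several questions remain. Our lower bounds concern exact values. They say nothing about approximation, or about deciding the sign of a polynomial in place. They do not cover division, since a run with divisions need not extend to the critical point. The polynomials of Theorems 3 to 5 come from dimension counts, and natural explicit examples would be welcome. Finally, Theorem 1 has no time bound, and we do not know how much time the optimal width costs.

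## AI Declaration

This paper was produced by an AI system.

## A Appendix

### A.1 Proofs of Section 3

**Proof of Lemma 2.** Let $G,H$ be connected labelled graphs of order $n$, and let $v\in G$ and $u\in H$ have the same colour in every round. Consider the stable colouring of the disjoint union. Let $d(i,j)$ be the number of neighbours of colour $j$ of a node of colour $i$.

By connectedness, the same colours occur in both graphs. In either graph the class sizes satisfy $n_i\,d(i,j)=n_j\,d(j,i)$. These equations determine the ratios of the sizes, and the sizes sum to $n$. So both graphs have the same multiset of colours.

The feature of a node after $t$ layers is determined by its colour. Hence a network halts at the same time on both graphs and gives $v$ and $u$ the same output. Moreover, some bijection between the vertex sets preserves labels and sends $v$ to $u$. This proves the claim about equivariant maps. ∎

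### A.2 Proofs of Section 4.2

**Proof of Theorem 1.** Let the circuits $C_n$ compute $f$.

*Step 1: Local procedures.* We describe the update of a node of degree $d$ by a program with $O(d+1)$ real registers, the operations $+$, $\times$ and sign, and a Turing machine for discrete data. Besides finitely many integers, it uses the constant $1/2$ and one real constant whose base-4 digits, all $1$ or $2$, list descriptions of $C_1,C_2,\dots$. It can extract these digits by multiplication and comparison, and it can compute floors by search.

Any such program is a family of recurrent circuits of the required kind. Replace the Turing machine by a counter machine (Minsky 1967), and keep registers, counters and the instruction number in memory gates. Equality tests built from sign gates select the current instruction and its operands. One step then has constant depth and size polynomial in $d$. The halting circuit tests the instruction number.

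*Step 2: Storing discrete data.* Fix a computable bijection $\langle\cdot,\cdot\rangle\colon\mathbb Z\times\mathbb N\to\mathbb N_{>0}$ and put
$$\mathrm{code}(r,s)=2^{-\langle\lfloor r\rfloor,s\rangle}\,(1+r-\lfloor r\rfloor).$$
This is a bijection $\mathbb R\times\mathbb N\to(0,1)$. A local procedure can compute it, and can invert it by repeated doubling.

Node $v$ maintains its label $x_v$, a discrete state $s_v$ and registers $y_v\in\mathbb R^b$. Its feature has one of two formats:
$$\begin{aligned}
\text{working:}&\quad\bigl(\mathrm{code}(x_{v1},s_v),\,x_{v2},\dots,x_{va},\,\mathrm{code}(y_{v1},0),\dots,\mathrm{code}(y_{vb},0)\bigr),\\
\text{offer for }\nu\in\mathbb N_{>0}:&\quad\bigl(\nu+\mathrm{code}(x_{v1},s_v),\,x_{v2},\dots,x_{va},\,y_{v1},\dots,y_{vb}\bigr).
\end{aligned}$$

The network has period two. An odd layer reads initial or working features, which it tells apart by whether the last coordinate is zero. It performs one *round* of the algorithm below and writes either format. An even layer recognises the format from the first coordinate and converts offers back to working format. The network halts when all $n$ first coordinates lie in $(n,n+1)$, that is, when all nodes make an offer for $n$. This test is symmetric and has constant depth.

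*Step 3: Guessing the order.* Steps 4 to 6 give a protocol $\Pi(\nu)$ such that $\Pi(n)$ finishes with $y_v=f(G,x)_v$ at every node. The nodes go through all pairs $(\nu,\tau)$ of positive integers in a fixed order. For each pair they reset their registers and protocol state and run $\tau$ rounds of $\Pi(\nu)$. Those that have finished make an offer for $\nu$ in the last of these rounds.

The schedule depends only on the number of elapsed rounds, so the nodes stay synchronised. The network halts at the first pair with $\nu=n$ and $\tau$ large enough, and its output is then correct.

Each round involves a terminating local computation, also when $\nu\ne n$. A node that cannot carry out an instruction idles until the next pair. If several neighbours could supply a requested number, it takes the maximum, so updates do not depend on the order of the neighbours. From now on, $\nu=n$.

*Step 4: Colour classes.* For each $j\le a$, the nodes rank the values $x_{vj}$ by repeating the following $n$ times. For $n$ rounds they propagate the least value held by an unranked node, using $y_{v1}$ and a flag for "no value yet". The nodes holding that value then take the next rank. This yields tuples $\rho_v\in[n]^a$ with $\rho_u=\rho_v$ if and only if $x_u=x_v$. The registers are reset to zero.

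Next the nodes perform $2n$ rounds of colour refinement from $\rho$. They broadcast the resulting colours and the pairs of adjacent colours. All nodes now know the same connected quotient graph, whose vertices are the colour classes $1,\dots,p$. The partition is stable, so if two classes are adjacent, every node of either has a neighbour in the other. Let $\xi_i\in\mathbb R^a$ be the common label of class $i$.

By exhaustive search, every node finds the lexicographically first connected graph $H$ on $[n]$ with labels in $[n]^a$ that has the same set of colours after $2n$ rounds. One exists, since $(G,\rho)$ qualifies. Give the nodes of $H$ of colour $i$ the real label $\xi_i$. Refinement on the disjoint union of $G$ and $H$ stabilises within $2n$ rounds. By invariance, $f(G,x)_v$ equals the output of $C_n$ on the relabelled graph $H$, at any node with the colour of $v$.

*Step 5: Evaluating polynomials.* From now on, all nodes of a class act identically and hold the same values. Fix $j\le b$ and write $Y_i$ for the $j$th register of class $i$. We claim that for every $P\in\mathbb Z[\xi]$ and every $i$, the nodes can perform $Y_i\mathrel{+}=P(\xi)$, leaving all other registers unchanged.

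If $p\le2$, each node sees all the $\xi_i$ and evaluates $P$ monomial by monomial. Let $p\ge3$. Adjacent classes can swap their registers in one round, so the registers can be permuted arbitrarily. Call $P$ *available* if both operations $Y_i\mathrel{\pm}=P\,Y_k$ can be performed for all $i\ne k$.

The constant $1$ and each coordinate of each $\xi_l$ are available: move $Y_i$ to class $l$ and $Y_k$ to an adjacent class, perform the operation, and undo the permutation. Sums and negatives of available polynomials are available. So are products, since for a third register $Y_l$ the sequence
$$Y_i\mathrel{-}=P\,Y_l;\qquad Y_l\mathrel{+}=Q\,Y_k;\qquad Y_i\mathrel{+}=P\,Y_l;\qquad Y_l\mathrel{-}=Q\,Y_k$$
has the net effect $Y_i\mathrel{+}=PQ\,Y_k$ (Ben-Or and Cleve 1992). Hence every $P$ is available. The claim follows from the sequence
$$Y_i\mathrel{-}=P\,Y_k;\qquad Y_k\mathrel{+}=1;\qquad Y_i\mathrel{+}=P\,Y_k;\qquad Y_k\mathrel{-}=1.$$
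Every node can compute the same schedule of operations from $P$ and the quotient graph.

*Step 6: Simulation.* All nodes simulate $C_n$ and its halting circuit on $H$, one gate at a time. They store the gate values as formal polynomials in $\mathbb Z[\xi]$. At a sign gate with argument $P$, they add $P(\xi)$ to a zero register of class $1$. That class takes the sign, clears the register and broadcasts the bit. When $C_n$ halts, its outputs are known as polynomials. Step 5 writes their values into the registers of the appropriate classes, one after another. ∎

### A.3 Proofs of Section 4.3

**Proof of Lemma 3.** By Lemma 1, the update of each node in each layer is piecewise analytic. Choose a number $T$ of layers and a piece for every node in every layer. This gives an analytic map of the form on the right of (1). There are countably many choices, and every halting run follows one. So one of these maps agrees with $f$ on a non-null set. A real-analytic function on $\mathbb R^{an}$ that is not identically zero has a null zero set (Mityagin 2020). Hence the two maps agree everywhere. ∎

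**Proof of Lemma 4.** By the Chinese remainder theorem, there are $\chi_i\in\mathbb Q[s]$ of degree less than $n(D+1)$ with $\chi_i\equiv\delta_{ij}\pmod{(s-j)^{D+1}}$ for all $i,j\in[n]$. Put
$$X_i(x)=\sum_{v}\chi_i(x_{v1})\,(x_v-z_i),\qquad f_v(x)=c\sum_i\chi_i(x_{v1})\,P_i\bigl(X(x)\bigr),$$
where $P_i$ is the $i$th block of $P$ and $c$ clears the denominators. Each $X_i$ is symmetric, and $X_i(z+y)\equiv_D y_i$. Thus $f$ is equivariant and $f_v(z+y)\equiv_D cP_v(y)$. For real-valued $P$, take $f=cP(X)$. If $a,b,D$ are fixed and $\deg P\le D$, writing $P$ and the $\chi_i$ as sums of monomials gives constant depth and polynomial size. ∎

We apply (1) at the point $z$, whether or not the network follows the chosen pieces there. We translate coordinates so that $z$ and each of its successive images become $0$. Translations preserve locality, and all maps in (1) become analytic germs sending $0$ to $0$. The *order* of a germ is the least degree occurring in its Taylor series, and its *leading form* is the part of that degree.

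For Theorem 2, let $\mathcal O$ be the ring of holomorphic germs at $0\in\mathbb C^n$, with maximal ideal $\mathfrak m$. The *multiplicity* of a germ $F\colon(\mathbb C^n,0)\to(\mathbb C^n,0)$ is $\mu(F)=\dim_{\mathbb C}\mathcal O/(F_1,\dots,F_n)$. It equals $1$ exactly when $F$ is invertible. We use three standard facts.

* **(M1)** If $\mu(g\circ F)<\infty$, then $\mu(g\circ F)=\mu(g)\mu(F)$. Indeed, $\mu(F)\le\mu(g\circ F)$ is finite, so $F$ makes $\mathcal O$ a finite $\mathcal O$-module. This module is flat (Matsumura 1986, Thm. 23.1), hence free of rank $\mu(F)$. Now tensor it with $\mathcal O/(g_1,\dots,g_n)$.
* **(M2)** We have $\mu(uu',F_2,\dots,F_n)=\mu(u,F_2,\dots,F_n)+\mu(u',F_2,\dots,F_n)$ when the right side is finite. This holds because $\mathcal O$ is Cohen–Macaulay, so $u$ is not a zero divisor modulo $(F_2,\dots,F_n)$.
* **(M3)** If $\mu=\mu(F)<\infty$ and $F'\equiv_\mu F$, then $\mu(F')=\mu$. Indeed, the ideal $I$ of $F$ contains $\mathfrak m^\mu$, so $F'_i-F_i\in\mathfrak mI$. By Nakayama's lemma, the $F'_i$ generate $I$.

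**Proof of Theorem 2.** Choose distinct primes $p_2,\dots,p_n\ge2n$. The numbers $U=p_2\cdots p_n$ and $V=\sum_{j\ge2}U/p_j$ are coprime. By Dirichlet's theorem, there is an integer $p_1\ge2n$ for which $\mu=U+p_1V$ is prime. Define
$$P_1=y_1y_2\cdots y_n,\qquad P_i=y_1^{\,i-1}P_1+y_i^{p_i}-y_1^{p_1}\quad(2\le i\le n).$$

The ideal of $P$ is generated by $y_1\cdots y_n$ and the binomials $y_i^{p_i}-y_1^{p_1}$. Replacing the first generator by $y_j$ gives the ideal generated by $y_j$ and the $y_i^{p_i}$ with $i\ne j$. By (M2),
$$\mu(P)=\sum_{j=1}^n\prod_{i\ne j}p_i=\mu .$$
Let $f$ be given by Lemma 4 with $D=\mu$. By (M3), its germ at $z$ has multiplicity $\mu$.

Suppose that a scalar network does not miss $f$ on a graph with distinct non-adjacent vertices $u,v$. Lemma 3 gives $f=\Phi_T\circ\dots\circ\Phi_1$. Apply (M1) to the complexified germs. Since $\mu$ is prime, exactly one $\Phi_t$ is not invertible. So there are invertible germs $A,B$ with
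$$B\circ f=\Phi_t\circ A .$$
We compare the $v$th components of the two sides.

On the left, let $\lambda\ne0$ be the linear part of $B_v$. All components of $f$ have order at least $n$, and $\mu\ge2n$. Hence
$$B_v\circ f\equiv_{2n-1}c\sum_{i=1}^n\lambda_i\,y_1^{\,i}y_2\cdots y_n .$$
The summands have distinct degrees, all at most $2n-1$. So the leading form is a nonzero multiple of a monomial that contains every variable. Its $n$ partial derivatives are linearly independent.

On the right, the $v$th component of $\Phi_t$ does not depend on the $u$th variable. The leading form of its composite with $A$ therefore has derivative zero in the direction $dA(0)^{-1}e_u\ne0$. This is a contradiction. ∎

The next two proofs share a reduction. Call a polynomial $P$ in $n$ variables *$(k,D)$-easy* if
$$P\equiv_D g\circ\Phi\circ A$$
for analytic germs $A,\Phi\colon(\mathbb R^n,0)\to(\mathbb R^n,0)$ and $g\colon(\mathbb R^n,0)\to(\mathbb R,0)$, where $dA(0)$ is invertible, $d\Phi(0)$ is singular, and each component of $\Phi$ depends on at most $k$ variables.

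**Lemma 5.** *Let $P$ be an integer polynomial of order at least $2$ that is not $(k,D)$-easy. Let $f$ be the symmetric polynomial that Lemma 4 gives for $P$ and $D$. Then every scalar network misses $f$ on every graph with $\Delta+1\le k$.*

*Proof.* Otherwise some fixed node holds $f(x)$ on a non-null set of inputs, and (1) holds with $\pi$ the projection to that node. Since $df(z)=0$ and $\pi\ne0$, some $d\Phi_t(0)$ is singular. Take the first such $t$. Let $A$ be the composite of the earlier layers, let $\Phi=\Phi_t$, and let $g=c^{-1}\pi\circ\Phi_T\circ\dots\circ\Phi_{t+1}$. These germs show that $P$ is $(k,D)$-easy. ∎

We use the basic properties of semialgebraic dimension (Bochnak, Coste and Roy 1998). Semialgebraic maps do not increase it, and injective ones preserve it. The dimension of a set is at most that of its image plus the largest dimension of a fibre. A semialgebraic subset of $\mathbb R^M$ of dimension less than $M$ lies in the zero set of a nonzero polynomial, so it omits some integer point.

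**Proof of Theorem 3.** Fix $n\ge3$ and let $d\to\infty$. Let $W$ be the space of polynomials whose monomials have degrees between $2d$ and $3d$. Then
$$\dim W=(3^n-2^n)\frac{d^n}{n!}+O(d^{n-1}).$$
A graph without a dominating vertex has $\Delta+1\le n-1$. By Lemma 5, it suffices to find an integer $P\in W$ that is not $(n-1,3d)$-easy.

Let $P\equiv_{3d}g\circ\Phi\circ A$ be an easy element of $W$. We count the coefficients that determine it.

1. The germ $q=g\circ\Phi\equiv_{3d}P\circ A^{-1}$ has order at least $2d$. Changing $A$ in degrees $d+2$ and higher changes $q\circ A$ only in degrees at least $(2d-1)+(d+2)=3d+1$. So we may truncate $A$ after degree $d+1$. This leaves $n\,d^n/n!+O(d^{n-1})$ coefficients.
2. We may truncate $\Phi$ after degree $3d$. Fix, for each component, a variable that it omits. There are finitely many such choices, and each leaves $O(d^{n-1})$ coefficients.
3. Since $d\Phi(0)$ is singular, there is an invertible matrix $L$, with $n^2$ entries, such that the last component of $L\Phi$ has order at least $2$. Write $q=\tilde g\circ L\Phi$. A monomial $y^\alpha$ of $\tilde g$ matters only if $\alpha_1+\dots+\alpha_{n-1}+2\alpha_n\le3d$. There are $\tfrac12\,3^nd^n/n!+O(d^{n-1})$ such monomials.

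The coefficients of $P$ are polynomials in these parameters. Hence the easy elements of $W$ lie in a semialgebraic set of dimension at most
$$\Bigl(\frac{3^n}{2}+n\Bigr)\frac{d^n}{n!}+O(d^{n-1}).$$
For $n\ge3$ we have $3^n>2^{n+1}+2n$. So this bound is less than $\dim W$ for large $d$, and some integer element of $W$ is not easy. ∎

**Proof of Theorem 4.** We may assume $\varepsilon<1$. Fix an integer $e\ge4$ with $e\varepsilon>2$, and put $k=\lfloor n^{1-\varepsilon}\rfloor+1$. Let $B_j=\binom{j+e-1}{e}$ be the dimension of the space of forms of degree $e$ in $j$ variables. By Lemmas 4 and 5, it suffices to find, for large $n$, an integer form of degree $e$ in $n$ variables that is not $(k,e)$-easy.

Let $P\equiv_e g\circ\Phi\circ A$ be an easy form. Then $g\circ\Phi$ has order at least $e$, so only the linear part of $A$ matters. Let $r\ge1$ be the corank of $d\Phi(0)$. Choose an invertible matrix $L$ with $L\Phi=(\eta,\theta)$, where the $n-r$ components of $\eta$ have independent linear parts and the $r$ components of $\theta$ have order at least $2$. Then
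$$g\circ\Phi\equiv_e g_0(\eta)+g_1(\eta)+g_2(\eta,\theta).$$
Here $g_0$ has degree less than $e$, and $g_1$ is a form of degree $e$. Each monomial of $g_2$ is a $\theta$-variable times a monomial of degree at most $e-2$.

We have $g_0(\eta)\equiv_{e-1}-g_2(\eta,\theta)$. A nonzero polynomial of degree less than $e$ in $\eta$ has order less than $e$. Thus $g_0$ is uniquely determined by $L$, $g_2$ and the truncation of $\Phi$ after degree $e$.

Fix $r$ and the variables on which each component of $\Phi$ depends, for which there are finitely many choices. The tuples $(dA(0),L,\Phi,g_0,g_1,g_2)$ satisfying the conditions above, with $\Phi$ truncated, form a semialgebraic set. Forgetting $g_0$ is injective on it. The resulting forms $P$ therefore lie in a semialgebraic set of dimension at most
$$2n^2+n\binom{k+e}{e}+r\binom{n+e-2}{e-2}+B_{n-r}.$$
By the choice of $e$, the first three terms sum to $r\cdot o(n^{e-1})$, uniformly in $r$. Since $B_j/j$ increases with $j$ and $B_0=0$,
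$$B_n-B_{n-r}\ge\frac rn B_n\ge\frac{r\,n^{e-1}}{e!}.$$
For large $n$, the dimension is thus less than $B_n$ for every $r$, and some integer form is not easy. ∎

### A.4 Proofs of Section 4.4

**Proof of Theorem 5.** The degree condition forces $n\ge32(a+b)^2$, which we assume. Put $s=\lfloor n/2\rfloor$ and $R=\lfloor n^2/32\rfloor$.

*Step 1: The hard map.* Call a homogeneous quadratic map $Q\colon\mathbb R^{an}\to\mathbb R^{bn}$ *degenerate* if there are $s$-dimensional subspaces $K\subseteq\mathbb R^{an}$ and $\Lambda\subseteq(\mathbb R^{bn})^*$, and linear forms $\ell_1,\dots,\ell_R$ on $K$, such that
$$(\lambda\circ Q)|_K\in\mathrm{span}(\ell_1^2,\dots,\ell_R^2)\qquad\text{for all }\lambda\in\Lambda .$$

For fixed $K$ and $\Lambda$, restriction maps the space of all $Q$ linearly onto a space of dimension $s^2(s+1)/2$. The restrictions satisfying the condition have the form $\lambda\mapsto\sum_j c_j(\lambda)\ell_j^2$ with $c_j\in\Lambda^*$, so they depend on $2Rs$ parameters. The pairs $(K,\Lambda)$ form a set of dimension at most $s(a+b)n$. The degenerate maps thus have codimension at least
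$$s\Bigl(\frac{s(s+1)}2-2R-(a+b)n\Bigr)\ \ge\ s\Bigl(\frac{n^2-1}{8}-\frac{n^2}{16}-\frac{n^2}{64}\Bigr)>0 .$$
Choose a non-degenerate $Q$ with integer coefficients. Let $f=f_n$ be given by Lemma 4 for $Q$ and $D=2$. This family is in $\mathrm{FAC}^0_{\mathbb R}$.

*Step 2: Choosing a layer.* Suppose that a network of width $w\le a+b-1$ does not miss $f$ on a graph satisfying the degree condition. Split (1) as $f=g_t\circ\Theta_t$ for $0\le t\le T$, where
$$\Theta_t=\Phi_t\circ\dots\circ\Phi_1\circ\iota,\qquad g_t=\pi\circ\Phi_T\circ\dots\circ\Phi_{t+1}.$$
We translate coordinates as in A.3 and take all derivatives at $0$. Let
$$K_t=\ker d\Theta_t,\qquad\Lambda_t=\{\lambda:\lambda\circ dg_t=0\}.$$

Since $dg_t\circ d\Theta_t=df=0$, the ranks of these two linear maps sum to at most $wn$. Hence
$$\dim K_t+\dim\Lambda_t\ge an+bn-wn\ge n .$$
We have $K_0=0$. We also have $\Lambda_T=0$, so $\dim K_T\ge n$. Let $t\ge1$ be least with $\dim K_t\ge s$. Then $\dim\Lambda_{t-1}>n-s\ge s$. Choose $s$-dimensional subspaces $K\subseteq K_t$ and $\Lambda\subseteq\Lambda_{t-1}$.

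*Step 3: The Hessian.* Write $M=d\Theta_{t-1}$, and let $\phi_1,\dots,\phi_{wn}$ be the components of $\Phi_t$. Take $\lambda\in\Lambda$ and $\xi\in K$. The germ $\lambda g_{t-1}=\lambda g_t\circ\Phi_t$ has zero differential, so the chain rule gives
$$\begin{aligned}
d^2(\lambda f)(\xi,\xi)&=d^2(\lambda g_{t-1})(M\xi,M\xi)\\
&=d^2(\lambda g_t)\bigl(d\Phi_tM\xi,\,d\Phi_tM\xi\bigr)+\sum_{i=1}^{wn}\partial_i(\lambda g_t)\;d^2\phi_i(M\xi,M\xi).
\end{aligned}$$
The first term vanishes because $d\Phi_tM\xi=d\Theta_t\,\xi=0$. The left side equals $2c\,\lambda(Q(\xi))$. So $(\lambda\circ Q)|_K$ lies in the span of the $wn$ quadratic forms $\xi\mapsto d^2\phi_i(M\xi,M\xi)$, which do not depend on $\lambda$.

Each $\phi_i$ depends on at most $w(\Delta+1)$ variables, so its form is a linear combination of at most $w(\Delta+1)$ squares of linear forms. Altogether this uses at most $w^2n(\Delta+1)\le R$ squares. Thus $Q$ is degenerate, a contradiction. ∎
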